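# A Quasi-Newton Method for the Inverse Eigenvalue Problem That Converges up to the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $A_0,A_1,\dots,A_n$ be real symmetric matrices of order $n$, and put

$$L(c)=\sum_{j=1}^n c_jA_j,\qquad A(c)=A_0+L(c). \tag{1}$$

Given real numbers $\lambda_1^*,\dots,\lambda_n^*$, the inverse eigenvalue problem asks for a real vector $c^*$ such that these numbers are the eigenvalues of $A(c^*)$. In Method II of Friedland, Nocedal and Overton [8], each eigenvector computation of Newton's method is replaced by one step of inverse iteration. Chan, Xu and Zhou [3] proved that this method is locally Q-quadratically convergent if the $\lambda_i^*$ are distinct and the Jacobian at $c^*$ is nonsingular. Their convergence radius and error constant deteriorate as $n$ grows and as the smallest gap between the $\lambda_i^*$ closes.

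In this paper we give the shifts an imaginary part and keep the right-hand sides $p_i$ of the inverse iteration fixed. Each iteration still uses one shifted solve per eigenvalue. Suppose that a solution exists whose eigenvectors are within an angle $\theta<\pi/4$ of the $p_i$, and let $\kappa$ bound a condition number of the Jacobian formed from the $p_i$. We prove the following.

1. If $\kappa\sin2\theta<1$, the new method converges from every starting vector $c^1$. Its error bound shrinks at each step by the factor $\kappa\sin2\theta$ or better. No assumption is made on gaps, multiplicities or dimension, and the dimension may be infinite.
2. The constant $1$ is exact. Above it, such a solution need not be unique, and deciding whether one exists is NP-hard.
3. Under a bound $\gamma$ on the first-order coupling between eigenspaces, the convergence is R-quadratic, with a constant depending only on $\kappa$, $\theta$ and $\gamma$. Such a bound always exists for matrices. It can also exist when the eigenvalues are dense in an interval.
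4. For distinct eigenvalues, the unmodified Method II is Q-quadratically convergent in a dimension-free ball whose radius is optimal within a factor of three. The new method reaches this ball after an explicit number of steps.

The new method takes $\kappa$, $\theta$, $\gamma$ and a bound on the initial error as input. All results are for exact arithmetic.

The algorithms are described in §2. In §3 we discuss earlier work and state the theorems. Perturbation results and estimates for a single step occupy §4 and §5. Convergence is proved by induction in §6 and sharpness in §7. Some remarks follow in §8.

## 2 The Algorithms

We use a setting that includes (1). Let $H$ be a real Hilbert space and $\mathcal I$ an index set. Let $A_0$ be a bounded symmetric operator on $H$, and let $L$ be a bounded linear map from $\ell^\infty(\mathcal I)$ to the bounded symmetric operators. Real numbers $\lambda_i^*$, $i\in\mathcal I$, are given, and repetitions are allowed. The problem of §1, with $H=\mathbb R^n$ and the whole spectrum prescribed, will be called the *matrix case*.

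We write $\|\cdot\|$ for the norm of $H$ and for the operator norm. The inner product $u^Tv$ is extended bilinearly to complex vectors, and $\mathbf i=\sqrt{-1}$. Angles are angles between lines.

For a family $q=(q_i)$ of real unit vectors, define the Jacobian and its condition number by

$$[J(q)v]_i=q_i^TL(v)q_i,\qquad \kappa(q)=\sup_{v\ne0}\frac{\|L(v)\|}{\|J(q)v\|_\infty}. \tag{2}$$

We put $\kappa(q)=\infty$ if $J(q)$ is not invertible on $\ell^\infty(\mathcal I)$. Clearly $\kappa(q)\ge1$. If $\kappa(q)$ is finite, then $\|L(v)\|$ is a norm equivalent to $\|v\|_\infty$. Errors will be measured by

$$e_k=\|L(c^k-c^*)\|=\|A(c^k)-A(c^*)\|.$$

The method studied in [3] is the following one, in the matrix case.

**Method II**

Start from $c^1$ and unit vectors $q_i^1$. In [3] these are the eigenvectors of $A(c^1)$. For $k=1,2,\dots$:

(i) Find $c^{k+1}$ from the linear system with matrix $J(q^k)$,

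$$(q_i^k)^TA(c^{k+1})\,q_i^k=\lambda_i^*,\qquad i\in\mathcal I. \tag{3}$$

(ii) For each $i$, take a unit vector $q_i^{k+1}$ such that $(A(c^{k+1})-\lambda_i^*I)q_i^{k+1}$ is a multiple of $q_i^k$.

Step (ii) is inverse iteration, worded so that it can also be carried out when the shifted matrix is singular.

For the new method, fix unit vectors $p=(p_i)$. They need not be orthogonal. Fix also numbers $\kappa\ge\kappa(p)$, $\theta\in(0,\pi/4)$ and $\gamma\in(0,\infty]$ such that

$$\sigma\equiv\kappa\sin2\theta<1,\qquad\text{and put}\qquad \rho=\frac{160\,\kappa\gamma}{(1-\sigma)^3}. \tag{4}$$

**Method III**

Start from $c^1$ and $r_1>0$. For $k=1,2,\dots$:

(i) If $\rho r_k>\sigma$, call the step a *chord step* and put $\epsilon_k=r_k\cot\theta$. Otherwise call it a *Newton step* and put $\epsilon_k=4\kappa r_k/(1-\sigma)$.

(ii) For each $i$, solve

$$\bigl(A(c^k)-(\lambda_i^*+\mathbf i\epsilon_k)I\bigr)v_i=p_i. \tag{5}$$

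(iii) In a chord step, put $g_i=\operatorname{Re}\,(1/p_i^Tv_i)$ and solve

$$J(p)(c^{k+1}-c^k)=-\cos^2\theta\,\cos2\theta\;g. \tag{6}$$

(iv) In a Newton step, put $q_i^k=\operatorname{Im}v_i/\|\operatorname{Im}v_i\|$ and solve (3).

(v) Put $r_{k+1}=\min\{\sigma r_k,\ \rho r_k^2\}$.

The systems (5) are nonsingular because $\epsilon_k>0$. Also $\operatorname{Im}p_i^Tv_i>0$, so $g_i$ and $q_i^k$ are defined. Apart from the use of complex arithmetic, an iteration costs no more than one of Method II.

## 3 The Convergence Rate

The result to be improved is the following. It is stated in [3] for $A_0=0$.

**Theorem 1 (Chan, Xu and Zhou [3])** *In the matrix case, let the $\lambda_i^*$ be distinct, and let $c^*$ be a solution with nonsingular Jacobian. There are $\epsilon_0,\rho_0>0$ such that, if $\|c^1-c^*\|<\epsilon_0$, the iterates of Method II satisfy $\|c^{k+1}-c^*\|\le\rho_0\|c^k-c^*\|^2$ for all $k$.*

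Later work has allowed inexact solves [2] and has raised the order by means of two-step schemes [4]. For multiple eigenvalues, Shen, Li and Yao [12] repaired the convergence proof of [8], which assumes that the inverse Jacobians stay bounded along the iteration. Sun and Sun [14] and Shen, Li and Jin [11] assume instead that a set of generalized Jacobians is nonsingular. Closest to our setting is the algorithm of Aishima [1], which starts from approximate eigenvectors and admits multiple eigenvalues. To our knowledge, all these results are local, with constants that depend on the gaps between distinct eigenvalues.

We replace closeness of $c^1$ to $c^*$ by a condition on the eigenvectors. Call $c^*$ a *$\theta$-solution* if, for every $i$, the operator $A(c^*)$ has an eigenvector for $\lambda_i^*$ within the angle $\theta$ of $p_i$.

Put $M_i=A(c^*)-\lambda_i^*I$. Let $\Pi_i$ be the orthogonal projector onto its kernel, and let $S_i$ be its Moore–Penrose inverse, which may be unbounded. We call $\gamma$ a *coupling bound* if

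$$\|S_iL(v)\Pi_i\|\le\gamma\|L(v)\|,\qquad \|S_ip_i\|\le\gamma\sin\theta\qquad\text{for all } i \text{ and } v. \tag{7}$$

It is part of (7) that the vectors concerned lie in the domain of $S_i$. The value $\gamma=\infty$ is always allowed and imposes no condition.

In the matrix case, let $\delta$ be the least distance between two different prescribed values. Then $\gamma=1/\delta$ is a coupling bound at any $\theta$-solution, whatever the multiplicities. A much smaller bound may exist, since a small gap enters (7) only to the extent that $L(v)$ or $p_i$ connects the two eigenspaces.

**Theorem 2** *Assume (4). Let $c^*$ be a $\theta$-solution with coupling bound $\gamma\in(0,\infty]$. Let $c^1$ be arbitrary, and let $r_1>0$ satisfy $r_1\ge e_1$. Then Method III is well defined and*

$$e_k\le r_k,\qquad r_{k+1}=\min\{\sigma r_k,\ \rho r_k^2\},\qquad k=1,2,\dots. \tag{8}$$

*Thus $c^k\to c^*$, and the convergence is R-quadratic if $\gamma<\infty$. There is no other $\theta$-solution.*

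In the matrix case a suitable $r_1$ can be read off from the data. We have $|p_i^TM_ip_i|\le\|M_i\|\sin^2\theta$, and hence by (2)

$$e_1\le\kappa\Bigl(\max_i|p_i^TA(c^1)p_i-\lambda_i^*|+(\lambda^*_{\max}-\lambda^*_{\min})\sin^2\theta\Bigr).$$

The next theorem strengthens Theorem 1 itself and connects it with Method III.

**Theorem 3** *In the matrix case, let the $\lambda_i^*$ be distinct. Let $c^*$ be a solution with unit eigenvectors $x=(x_i)$, and suppose that $\kappa_*=\kappa(x)$ is finite. Let each $q_i^1$ be either the corresponding eigenvector of $A(c^1)$, or the result of one inverse iteration with $A(c^1)-\lambda_i^*I$ on a vector within $\pi/4$ of $x_i$. If $e_1\le\delta/(6\kappa_*)$, then Method II is well defined and*

$$e_{k+1}\le\frac{4\kappa_*}{\delta}\,e_k^2\le\frac23\,e_k,\qquad k=1,2,\dots. \tag{9}$$

*If the hypotheses of Theorem 2 also hold, then Method II can be started in this way, from $c^k$ and the vectors $p_i$, as soon as $\sigma^{k-1}r_1\le(1-\sigma)\delta/(6\kappa)$.*

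For $\theta<\pi/4$, condition (4) says that $\theta<\frac12\arcsin(1/\kappa)$. This angle cannot be increased for any value of $\kappa$.

**Theorem 4** *Fix $\kappa\ge1$ and $\theta$ with $\frac12\arcsin(1/\kappa)<\theta<\pi/2$.*

*(a) There are a problem of order two with distinct eigenvalues, and vectors $p$ with $\kappa(p)=\kappa$, for which two different $\theta$-solutions exist.*

*(b) If $\kappa>1$, it is NP-hard to decide whether a $\theta$-solution exists. This holds in the matrix case with rational data, distinct eigenvalues and $\kappa(p)\le\kappa$.*

*(c) The radius $\delta/(6\kappa_*)$ in Theorem 3 cannot be replaced by $\delta/(2\kappa_*)$.*

For the additive problem, Theorem 2 takes a simple form.

**Corollary 1** *Let $\mathcal I\subset\mathbb Z^d$ be finite or infinite, $H=\ell^2(\mathcal I)$ and $A(c)=A_0+\operatorname{diag}(c)$. Suppose that $A(c^*)$ has unit eigenvectors $x_i$ for $\lambda_i^*$ with $x_i(i)^2\ge\cos^2\theta>1/2$ for all $i$. Then (8) holds, for every $c^1$ and $r_1\ge e_1$, with the coordinate vectors as $p_i$ and with $\kappa=1$, $\gamma=\infty$.*

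*Suppose also that the $x_i$ form an orthonormal basis and that, for positive constants $C,a,b,\tau$,*

$$|x_i(j)|\le Ce^{-a|i-j|},\qquad |\lambda_i^*-\lambda_j^*|\ge b\,|i-j|^{-\tau}\qquad(i\ne j). \tag{10}$$

*Then there is a finite coupling bound depending only on $C,a,b,\tau,d,\theta$. With this bound, the convergence is R-quadratic, uniformly in $\mathcal I$.*

Operators of this kind, with eigenvalues dense in an interval, were constructed at weak coupling by Craig [5] and Pöschel [10], using a KAM iteration. For them the gap is zero and Theorem 1 says nothing. Those papers prove that a solution exists, which we assume. On the other hand, our linear rate needs no arithmetic condition on the spectrum.

To prove Theorem 2, we show that $e_k\le r_k$ implies

$$e_{k+1}\le\sigma r_k\ \text{ after a chord step},\qquad e_{k+1}\le\rho r_k^2\ \text{ after a Newton step}. \tag{11}$$

The tools are classical. Lemma 2 combines the Schur complement with the fact, familiar from Weyl's circles, that a resolvent at a nonreal point is confined to a disc. The Newton step applies a Tikhonov filter, and (7) plays the part of a source condition in regularization theory [7]. The second half of (7) resembles the condition of Simon and Wolff [13]. Lemma 6 uses the residual argument of Davis and Kahan [6].

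## 4 Perturbation Theory

Let $p,q$ be unit vect.ors at an angle $\phi$, and let $\alpha\ge0$. On a plane containing them, $\alpha qq^T-pp^T$ has trace $\alpha-1$ and determinant $-\alpha\sin^2\phi\le0$. Summing the absolute values of its eigenvalues, we obtain, for every symmetric $F$,

$$|\alpha\,q^TFq-p^TFp|\le\bigl((1-\alpha)^2+4\alpha\sin^2\phi\bigr)^{1/2}\|F\|. \tag{12}$$

**Lemma 1** *Assume (4), and let $0\le2\kappa\eta<1-\sigma$. If $\sin^2\angle(q_i,p_i)\le\sin^2\theta+\eta^2$ for all $i$, then*

$$\kappa(q)\le\frac{\kappa}{1-\sigma-2\kappa\eta}.$$

**Proof:** Take $\alpha=\cos2\theta\in(0,1)$. Since $(1-\alpha)^2+4\alpha\sin^2\theta=\sin^22\theta$, inequality (12) gives

$$\|\alpha J(q)v-J(p)v\|_\infty\le(\sin2\theta+2\eta)\|L(v)\|\le(\sigma+2\kappa\eta)\|J(p)v\|_\infty.$$

By the Neumann series, $J(q)$ is invertible. Moreover $(1-\sigma-2\kappa\eta)\|J(p)v\|_\infty\le\|J(q)v\|_\infty$. Now apply (2). $\square$

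From here to the end of §5 we consider a single index $i$ and drop it from the notation. Thus $p$ is a unit vector, and

$$M=A(c^*)-\lambda_i^*I,\qquad E=L(c-c^*),\qquad T=M+E=A(c)-\lambda_i^*I.$$

The next estimate is the reason why no gap is needed: its right-hand side does not involve $M$.

**Lemma 2** *Let $Mx=0$, where $x=p+y$ and $p^Ty=0$. For $\epsilon>0$, let $g$ be the real part of $G=1/\bigl(p^T(T-\mathbf i\epsilon I)^{-1}p\bigr)$. Then*

$$|g-p^TEx|\le\frac{\|Ex\|^2-(p^TEx)^2+\epsilon^2\|y\|^2}{2\epsilon}. \tag{13}$$

**Proof:** Put $P=I-pp^T$, $b=PEx$ and $w=b-\mathbf i\epsilon y$. Let $T'$ be the restriction of $PTP$ to $p^\perp$. The vector $G(T-\mathbf i\epsilon I)^{-1}p$ has the form $x+z$ with $p^Tz=0$, and

$$(T-\mathbf i\epsilon I)(x+z)=Gp.$$

Applying $P$ gives $z=-(T'-\mathbf i\epsilon I)^{-1}w$. Multiplying instead by $x^T$, and using $Tx=Ex$, gives

$$G=x^TEx-\mathbf i\epsilon\|x\|^2-w^T(T'-\mathbf i\epsilon I)^{-1}w. \tag{14}$$

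For real $t$, the number $1/(t-\mathbf i\epsilon)$ lies on the circle with centre $\mathbf i/(2\epsilon)$ and radius $1/(2\epsilon)$. By the spectral theorem,

$$(T'-\mathbf i\epsilon I)^{-1}=\frac{\mathbf iI+U}{2\epsilon}$$

with $U$ unitary. Since $b$ and $y$ are real,

$$\operatorname{Re}\frac{\mathbf i\,w^Tw}{2\epsilon}=b^Ty=y^TEx,\qquad |w^TUw|\le\|b\|^2+\epsilon^2\|y\|^2.$$

Take real parts in (14), and note that $x-y=p$ and $\|b\|^2=\|Ex\|^2-(p^TEx)^2$. $\square$

## 5 Preliminary Lemmas

In Lemmas 3 to 5 we assume that (4) holds, that $c^*$ is a $\theta$-solution, and that $\|E\|\le r$ with $r>0$. The first lemma shows that one complex solve determines the unknown number $p^TEp$ to within $r\sin2\theta$.

**Lemma 3** *Let $g$ be as in Lemma 2, with $\epsilon=r\cot\theta$. Then*

$$|\cos^2\theta\,\cos2\theta\;g-p^TEp|\le r\sin2\theta. \tag{15}$$

**Proof:** By scaling we may take $r=1$. Put $t=\tan\theta$. Choose $x=p+y$ in the kernel of $M$ with $p^Ty=0$ and $\|y\|\le t$, and put $a=p^TEx$. Since $\epsilon=1/t$ and $\|Ex\|^2\le1+t^2$, Lemma 2 yields

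$$|g-a|\le\tfrac t2\,(2+t^2-a^2).$$

Now $-a^2\le t^2\pm2at$ for both signs. Therefore

$$g-a\le t(1+t^2)+at^2,\qquad a-g\le t(1+t^2)-at^2.$$

Together these say that $|g-(1+t^2)a|\le t(1+t^2)$, that is,

$$|g\cos^2\theta-a|\le t. \tag{16}$$

Let $\alpha=\cos2\theta$. Then $1-\alpha=t\sin2\theta$, so

$$|\alpha a-p^TEp|=\bigl|p^TE\bigl((\alpha-1)p+\alpha y\bigr)\bigr|\le\bigl((1-\alpha)^2+\alpha^2t^2\bigr)^{1/2}=t. \tag{17}$$

By (16) and (17), the left-hand side of (15) is at most $(1+\alpha)t=\sin2\theta$. $\square$

For the Newton step, put

$$m=1-\sigma,\qquad \epsilon=\frac{4\kappa r}{m},\qquad \eta=\frac r\epsilon=\frac{m}{4\kappa}\le\frac14 .$$

Let $\varphi(t)=\epsilon^2/(t^2+\epsilon^2)$, and define

$$\Phi=\varphi(T)=\epsilon\operatorname{Im}(T-\mathbf i\epsilon I)^{-1},\qquad u=\Phi p,\qquad q=u/\|u\|.$$

Then $q$ is the vector computed in step (iv) of Method III. Since $\kappa\sin\theta=\sigma/(2\cos\theta)<1/\sqrt2$, we have

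$$0\le\Phi\le I,\qquad \|T\Phi\|\le\frac\epsilon2,\qquad \frac\epsilon2\sin\theta\le\frac{\sqrt2\,r}{m}. \tag{18}$$

**Lemma 4** *We have $\|u\|\ge8/17$ and $\sin^2\angle(q,p)\le\sin^2\theta+\eta^2$.*

**Proof:** Let $x$ be a unit vector in the kernel of $M$ with $p^Tx\ge\cos\theta$. As $\Phi^{-1}=I+T^2/\epsilon^2$ and $Tx=Ex$, the Cauchy–Schwarz inequality gives

$$\cos^2\theta\le(p^T\Phi p)(x^T\Phi^{-1}x)\le(p^Tu)(1+\eta^2).$$

Hence $\|u\|\ge p^Tu\ge\frac12\cdot\frac{16}{17}$. From $\Phi^2\le\Phi$ we get $\|u\|^2\le p^Tu$. Therefore

$$\cos^2\angle(q,p)\ge p^Tu\ge\cos^2\theta-\eta^2.\qquad\square$$

**Lemma 5** *If $\gamma$ is a finite coupling bound, then $|q^TMq|\le80\,\gamma r^2/m^2$.*

**Proof:** We have $|u^TMu|\le\|(I-\Pi)u\|\,\|Mu\|$, and we estimate the two factors.

Since $Tu=\Phi E\Pi p+T\Phi(I-\Pi)p$ and $\|(I-\Pi)p\|\le\sin\theta$, it follows from (18) that

$$\|Mu\|\le\|Tu\|+r\le2r+\frac{\sqrt2\,r}m\le\frac{7r}{2m}. \tag{19}$$

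Put $Z=SE\Pi$, $V=\Pi-Z$ and $B=\Pi E\Pi$. By (7),

$$MZ=(I-\Pi)E\Pi,\qquad \Pi Z=0,\qquad \|Z\|\le\gamma r.$$

Thus $TV=B-EZ$ and $VB=B-ZB$, so that $\|TV-VB\|\le2\gamma r^2$. We also have the identity

$$(T-\mathbf i\epsilon I)^{-1}V-V(B-\mathbf i\epsilon I)^{-1}=-(T-\mathbf i\epsilon I)^{-1}(TV-VB)(B-\mathbf i\epsilon I)^{-1}.$$

Multiplying it by $\epsilon$ and taking imaginary parts, we obtain

$$\|\Phi V-V\varphi(B)\|\le2\gamma r^2/\epsilon\le\gamma r/2 .$$

Because $\Pi=V+Z$ and $(I-\Pi)V=-Z$, this gives

$$\|(I-\Pi)\Phi\Pi\|\le\|Z\varphi(B)\|+\tfrac12\gamma r+\|\Phi Z\|\le\tfrac52\gamma r. \tag{20}$$

Next, $(I-\Pi)p=MSp=(T-E)Sp$. By (7) and (18),

$$\|\Phi(I-\Pi)p\|\le\Bigl(\frac\epsilon2+r\Bigr)\gamma\sin\theta\le\Bigl(\frac{\sqrt2}m+\frac1{\sqrt2}\Bigr)\gamma r. \tag{21}$$

Adding (20) and (21), we find $\|(I-\Pi)u\|\le5\gamma r/m$. With (19) and Lemma 4,

$$|q^TMq|\le5\cdot\frac72\cdot\Bigl(\frac{17}8\Bigr)^2\frac{\gamma r^2}{m^2}\le\frac{80\gamma r^2}{m^2}.\qquad\square$$

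The last lemma concerns the real shifts of Method II.

**Lemma 6** *In the matrix case with distinct eigenvalues, let $x$ be a unit vector with $Mx=0$. Let $q,q'$ be unit vectors such that $\angle(q,x)\le\pi/4$ and $Tq'$ is a multiple of $q$. Then*

$$\sin\angle(q',x)\le\frac{\sqrt2\,\|E\|}\delta,\qquad |q'^TMq'|\le\frac{2\|E\|^2}\delta. \tag{22}$$

**Proof:** The oblique projector $N=I-qx^T/(x^Tq)$ has norm at most $1/|x^Tq|\le\sqrt2$. It satisfies $Nq=0$ and $NM=M$. Hence $NTq'=0$, which means that $Mq'=-NEq'$. Thus $\|Mq'\|\le\sqrt2\|E\|$. Both bounds follow, because the nonzero eigenvalues of $M$ have modulus at least $\delta$. $\square$

## 6 The Mathematical Induction

Equation (3) is equivalent to

$$[J(q^k)(c^{k+1}-c^*)]_i=-(q_i^k)^TM_iq_i^k,\qquad i\in\mathcal I.$$

Whenever $\kappa(q^k)$ is finite, it therefore has a unique solution, and

$$e_{k+1}\le\kappa(q^k)\,\sup_i|(q_i^k)^TM_iq_i^k|. \tag{23}$$

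**Proof of Theorem 2:** The inequality $e_k\le r_k$ holds for $k=1$. Assume it for some $k$, and apply §5 with $c=c^k$ and $r=r_k$.

In a chord step, Lemma 3 shows that $g\in\ell^\infty(\mathcal I)$, and (6) gives

$$[J(p)(c^{k+1}-c^*)]_i=p_i^TEp_i-\cos^2\theta\,\cos2\theta\;g_i .$$

By (15) and (2), $e_{k+1}\le\kappa r_k\sin2\theta=\sigma r_k$.

In a Newton step, Lemmas 4 and 1 give $\kappa(q^k)\le2\kappa/m$. By (23) and Lemma 5,

$$e_{k+1}\le160\,\kappa\gamma r_k^2/m^3=\rho r_k^2 .$$

This proves (11). The method takes the step with the smaller of these two bounds, so $e_{k+1}\le r_{k+1}$, and (8) follows.

In particular $r_k\le\sigma^{k-1}r_1$. If $\gamma<\infty$, then $\rho r_k\le1/2$ for some $k$, and from then on $\rho r_{k+l}\le2^{-2^l}$.

Finally, suppose that there are two $\theta$-solutions. Run the method with $\gamma=\infty$ and with $r_1$ large enough for both. The same sequence converges to each of them, so they coincide. $\square$

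**Proof of Theorem 3:** We show by induction that $e_k\le\delta/(6\kappa_*)$, and that every $q_i^k$ satisfies (22) with $\|E\|=e_k$.

Let $k=1$. If $q_i^1$ comes from an inverse iteration, Lemma 6 applies directly. If it is the corresponding eigenvector of $A(c^1)$, Weyl's inequality gives $\|M_iq_i^1\|\le2e_1$. Hence $\sin\angle(q_i^1,x_i)\le1/3$, and Lemma 6 applies with $q=q'=q_i^1$.

Assume the claim for $k$. By (22) and (12) with $\alpha=1$,

$$\|J(q^k)v-J(x)v\|_\infty\le\frac{2\sqrt2\,e_k}{\delta}\|L(v)\|\le\frac12\|J(x)v\|_\infty .$$

Therefore $\kappa(q^k)\le2\kappa_*$, and (9) follows from (22) and (23). Moreover $\sin\angle(q_i^k,x_i)\le\sqrt2/6$, so Lemma 6 applies to the next inverse iteration. This completes the induction.

Under the hypotheses of Theorem 2, Lemma 1 with $\eta=0$ gives $\kappa_*\le\kappa/(1-\sigma)$. Each $p_i$ is within $\theta<\pi/4$ of $x_i$, so the last assertion follows from (8). $\square$

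**Proof of Corollary 1:** Here $J(p)$ is the identity and $\|L(v)\|=\|v\|_\infty$. Hence $\kappa(p)=1$, and Theorem 2 applies.

Under (10) the eigenvalues are simple. We may take $C\ge1$, so that the first bound in (10) also holds for $i=j$. Then

$$|x_j^TL(v)x_i|\le C^2\|v\|_\infty\sum_l e^{-a|i-l|-a|l-j|}\le C'\|v\|_\infty\,e^{-a|i-j|/2},$$

where $C'=C^2\sum_{l\in\mathbb Z^d}e^{-a|l|/2}$. Also $|x_j^Tp_i|\le C'e^{-a|i-j|/2}$. Expansion in the basis $(x_j)$ shows that both $\|S_iL(v)x_i\|/\|v\|_\infty$ and $\|S_ip_i\|$ are at most

$$\frac{C'}b\Bigl(\sum_{l\in\mathbb Z^d}|l|^{2\tau}e^{-a|l|}\Bigr)^{1/2}.$$

This number divided by $\sin\theta$ is a coupling bound. $\square$

## 7 Sharpness

**Proof of Theorem 4:** For $0<\beta<\omega\le\pi/2$, consider

$$R(\omega)=\begin{pmatrix}\sin\omega&\cos\omega\\ \cos\omega&-\sin\omega\end{pmatrix},\qquad A(a,b)=\begin{pmatrix}a+b&\cos\beta\\ \cos\beta&a-b\end{pmatrix}. \tag{24}$$

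Prescribe the eigenvalues $\mu\pm1$, and let $p_\pm$ be unit eigenvectors of $R(\omega)$ for $\pm1$. The rows of $J(p)$ are $(1,\pm\sin\omega)$. Hence

$$\|L(a,b)\|=|a|+|b|,\qquad \|J(p)(a,b)\|_\infty=|a|+|b|\sin\omega,$$

and $\kappa(p)=1/\sin\omega$.

The problem has exactly two solutions, $(a,b)=(\mu,\pm\sin\beta)$. At these, $A=\mu I+R(\pm\beta)$, and the eigenvectors make the angles $(\omega\mp\beta)/2$ with the corresponding vectors $p$. Both are $\theta$-solutions when $\omega+\beta\le2\theta$.

(a) Take $\omega=\arcsin(1/\kappa)<2\theta$ and a small $\beta$.

(b) We reduce from PARTITION, which is NP-complete [9]. Given positive integers $s_1,\dots,s_N$, it asks whether $\sum_j\pm s_j=0$ for some choice of signs.

Fix $\omega$ with $\arcsin(1/\kappa)<\omega<\min\{2\theta,\pi/2\}$, and fix $\beta\in(0,\omega)$ with $\omega+\beta\le2\theta$. Since rational points are dense on the unit circle, we can arrange that $p_\pm$, $\sin\beta$ and $\cos\beta$ are rational. Fix also a rational $\xi_0\in(0,1)$ with $\xi_0\le(\kappa-1)\sin\omega$. None of these choices depends on the $s_j$. Put $\xi=\xi_0/\sum_js_j$.

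Form the direct sum of $N$ copies $A(a_j,b_j)$ of (24), with $\mu=3j$, and one further block

$$\begin{pmatrix}d_1&h\\ h&d_2\end{pmatrix},\qquad h=\xi\sum_{j=1}^Ns_jb_j .$$

Assign to the last block the eigenvalues $0$ and $\xi\sin\beta$, and take its two coordinate vectors as the corresponding $p_i$. This is a problem of order $2N+2$ with $2N+2$ parameters and distinct prescribed eigenvalues.

The matrix $J(p)$ is block diagonal and nonsingular. If $\|J(p)v\|_\infty\le1$, then each of the first $N$ blocks of $L(v)$ has norm at most $1/\sin\omega<\kappa$. The last block has norm at most $1+\xi_0/\sin\omega\le\kappa$. Thus $\kappa(p)\le\kappa$.

If a partition exists, choose $a_j=3j$, choose $b_j=\pm\sin\beta$ with its signs, and put $(d_1,d_2)=(0,\xi\sin\beta)$. Then $h=0$, and we have a $\theta$-solution.

Conversely, consider a $\theta$-solution. Since $\theta<\pi/2$, the eigenvector for $\lambda_i^*$ has a nonzero component in the block of $p_i$. Each block therefore has the two eigenvalues assigned to it. The first $N$ blocks force $b_j=\pm\sin\beta$, so $h$ is an integer multiple of $\xi\sin\beta$. The last block forces $2|h|\le\xi\sin\beta$. Hence $h=0$, and the signs give a partition.

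(c) In (24), take $c^*=(\mu,\sin\beta)$. Then $\delta=2$ and $\kappa_*=1/\sin\beta$. The vector $c^1=(\mu,0)$ has $e_1=\sin\beta=\delta/(2\kappa_*)$. The Jacobian formed from the eigenvectors of $A(c^1)$ has two rows equal to $(1,0)$, so Method II breaks down at its first step. $\square$

## 8 Concluding Remarks

Among problems with a given condition number $\kappa$, the angle $\frac12\arcsin(1/\kappa)$ separates two regimes. Below it, approximate eigenvectors determine the solution, and Method III finds it at a rate that involves neither the gaps nor the dimension. Above it, they need not determine the solution at all. For the additive problem with coordinate vectors, the threshold is reached when an eigenvector has only half of its weight on its own coordinate.

The results have some limits. They assume that a solution exists, and they do not cover the equality $\kappa\sin2\theta=1$. Method III needs valid bounds $\kappa$, $\theta$, $\gamma$ and $r_1$. In the matrix case the first depends only on the data and on $p$, and the last two are given in §3, but $\theta$ is a hypothesis on the quality of the $p_i$. Finally, for multiple or dense eigenvalues we have proved R-quadratic convergence. The Q-quadratic estimate (9) is proved for distinct eigenvalues of matrices.
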